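\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\es}{\epsilon^{\star}}
\newcommand{\ds}{d^{\star}}
\newcommand{\vc}{d_{VC}}

\title[Identifying the target hypotheses space]{Identifying the target hypotheses space by comparing neighboring models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
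Marcondes, Simonis and Barrera bounded the probability that cross-validation selects a suboptimal model from a Learning Space. Their bound requires a sample proportional to the largest VC dimension of a model. We replace this quantity by a \emph{comparison dimension}, the VC dimension of the sets on which two models disagree when both are fitted to the same data. A selector based on such comparisons finds the target model with a sample proportional to the comparison dimension, and converges to it with probability one. Up to a constant, the new sample size never exceeds the earlier one. On the Partition Lattice, on the prunings of a binary tree and on unions of intervals, the comparison dimension is at most two, whatever the size of the models. The bound is optimal up to logarithmic factors, when the gap between the errors of models is small, on every distributive sublattice of the Partition Lattice. Cross-validation and every deterministic penalty can be worse by a factor of the order of the VC dimension.
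\end{abstract}

\maketitle

\section{Introduction}

A Model Selection problem in binary classification consists of a hypotheses space $\cH$, a collection $\LL$ of subsets of $\cH$, called models, and a sample $\cD_N$ from an unknown distribution $P$. Marcondes, Simonis and Barrera \cite{MSB} proposed to order the models by inclusion, forming a Learning Space, and to estimate the \emph{target} $\cM^\star$, the model of least VC dimension among those of least error. The difficulty of this task depends on the gap $\es$ between the least and the second least error of a model.

The main result of \cite{MSB}, its Theorem 1, concerns the model $\hM_{\mathrm{cv}}$ that minimizes the validation error averaged over $m$ splits of the sample. It states that
\begin{equation}\label{old}
\PP\big(L(\hM_{\mathrm{cv}})\neq L(\cM^\star)\big)\le m\,\mathfrak m\Big[\hat B_{N,\es/4}(\vc(\LL))+B_{N,\es/8}(\vc(\LL))\Big],
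\end{equation}
in which $L$ is the classification error, $\mathfrak m$ is the number of maximal models, $\vc(\LL)$ is the largest VC dimension of a model, and $\hat B,B$ are uniform deviation bounds for the validation and training samples. With the best distribution-free deviation bounds, \eqref{old} falls below $\delta$ when $N$ is of order
\begin{equation}\label{oldN}
\frac{\vc(\LL)+\log(m\,\mathfrak m/\delta)}{(\es)^2}.
\end{equation}

This analysis was extended to general losses in \cite{MP}. Structural Risk Minimization \cite[Chapter~4]{MRT} and oracle inequalities for cross-validation \cite{VDL} allow one to replace $\vc(\LL)$ by the dimension $\ds$ of the target, plus the logarithm of the number of competing models. All these arguments estimate the error of the target model, and this cannot be made much cheaper: for the class of all classifiers on $d$ points it takes order $d/\log d$ observations \cite{JHW}. Larger savings are known under assumptions on $P$, for linear models \cite{KV} and for feature selection with noiseless labels \cite{BHK}.

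Theorem 1 of \cite{MSB} also asserts that $\PP(\hM_{\mathrm{cv}}=\cM^\star)\to1$. This assertion is false, as we show in Appendix \ref{appB}. The reason is the tendency of cross-validation to select unnecessarily large models, known since \cite{Shao}. See \cite{Yang} for conditions under which it consistently compares classifiers, and \cite{Lei,CM} for approaches based on confidence sets.

In this paper we identify the target without estimating the error of any model. We only estimate differences between errors. When two neighboring models are fitted to the same data, much of their overfitting is shared and cancels. We show that what remains is controlled by the VC dimension of the sets on which the two fitted classifiers disagree. This leads to a combinatorial parameter $v_k$ of the Learning Space, and to a selector that returns the target itself, with probability $1-\delta$, once $N$ is of order
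\begin{equation}\label{newN}
\frac{v_{\ds}+\log(1/\delta)}{(\es)^2}.
\end{equation}
No assumption is made on $P$. Up to a constant, \eqref{newN} is at most \eqref{oldN} and at most its refinement by Structural Risk Minimization. It can be much smaller, as the following values of $v(\LL)=\max_k v_k$ show.

\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
Learning Space & $\vc(\LL)$ & $v(\LL)$\\
\hline
Partition Lattice of $n$ points & $n$ & $1$\\
Prunings of a binary tree with $n$ leaves & $n$ & $\le2$\\
Unions of at most $1,\dots,n$ intervals & $2n$ & $\le2$\\
Linear classifiers on $n$ regions of $\mathbb R^p$, shared budget & $n(p+1)$ & $O(p^2)$\\
\hline
\end{tabular}
\medskip
\end{center}

A change of selector is necessary for this gain. On a chain with $v(\LL)\le2$, cross-validation and every deterministic penalty still fail when $N$ is of order $\vc(\LL)/(\es)^2$. We also prove lower bounds for individual Learning Spaces. On every distributive sublattice of the Partition Lattice, and for small gaps, \eqref{newN} is optimal up to logarithms. There the sample complexity is determined by the largest \emph{increase} of VC dimension along an edge of the Hasse diagram.

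Several ingredients come from earlier work. Choosing the simplest model that no comparison rejects is the principle of Lepski \cite{Lep} and of one-sided inference \cite{Don}, and local comparisons on trees go back to \cite{Ris}. For intervals, our differences are analogous to excess mass statistics \cite{MS}, and their stability is close to that of persistence diagrams \cite{CEH}. Lemma \ref{envelope} uses the envelope formula \cite{MiS}, and Example \ref{exBudget} uses a reordering argument from integer programming \cite{EW}. The probabilistic part of the lower bound adapts the moment matching used for tests of positivity in \cite{JN,BCG}. Our contributions are the comparison dimension, the bound \eqref{newN} for arbitrary Learning Spaces, and the constructions that show when it is sharp.

Section \ref{secLS} defines the comparison dimension and evaluates it in examples. Section \ref{secSel} describes the selector, and Section \ref{secCons} states the main theorem. Lower bounds are the subject of Section \ref{secLow}, and the Discussion lists what remains open. All proofs are in the Appendix.

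\section{Learning Spaces and their comparison dimension}\label{secLS}

We first recall the setting of \cite{MSB}, and then introduce the new parameter. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Suprema over classes of hypotheses are assumed measurable.

\subsection{Models and their errors}

Let $\cD_N$ consist of $N$ independent copies of a pair $(X,Y)$ with law $P$ on $\cX\times\{0,1\}$. Let $\cH$ be a class of functions from $\cX$ to $\{0,1\}$ with $\vc(\cH)<\infty$. A \emph{Learning Space} is a finite collection $\LL$ of models with union $\cH$, such that $\cM\subsetneq\cM'$ implies $\vc(\cM)<\vc(\cM')$. This last property is used only in the lower bounds. We assume that each model has at least two hypotheses.

Write $L(h)=\PP(h(X)\ne Y)$, and let $L_{\cD_N}(h)$ be the frequency of mistakes of $h$ in the sample. The error and the training error of a model are
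\[
L(\cM)=\inf_{h\in\cM}L(h),\qquad R(\cM)=\min_{h\in\cM}L_{\cD_N}(h).
\]

\subsection{The target hypotheses space}

A model is \emph{optimal} if $L(\cM)=L(\cH)$, and \emph{suboptimal} otherwise. Let $\ds$ be the least VC dimension of an optimal model. As in \cite{MSB}, the target $\cM^\star$ is the class of all optimal models of dimension $\ds$, and the maximum discrimination error is
\[
\es=\min\{L(\cM)-L(\cH):\cM\in\LL\text{ is suboptimal}\}.
\]
We set $\es=1$ if every model is optimal.

\subsection{The comparison dimension}

Let $S\subset\cX$ be finite. If $X$ takes values in $S$, then $L(h)=\PP(Y=1)-\langle\theta,h\rangle$, in which
\begin{equation}\label{theta}
\theta(x)=\PP(X=x,Y=1)-\PP(X=x,Y=0).
\end{equation}
Fitting a model thus amounts to maximizing a linear function over its traces on $S$. Call $\theta\in\mathbb R^S$ \emph{generic} if the sums $\theta(A)=\sum_{x\in A}\theta(x)$, $A\subset S$, are all distinct. For generic $\theta$, each model $\cW$ has a unique trace $u_\theta(\cW)\in\{0,1\}^S$ that maximizes $\langle\theta,\cdot\rangle$.

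\begin{definition}
Let $E$ be a set of pairs of models. Denote by $\cA_S(E)$ the collection of the subsets of $S$ of the form
\[
\{u_\theta(\cW')>u_\theta(\cW)\}\quad\text{or}\quad\{u_\theta(\cW')<u_\theta(\cW)\},
\]
with $(\cW,\cW')\in E$ and $\theta$ generic. We put $v(E)=\max\{1,\sup_S\vc(\cA_S(E))\}$.
\end{definition}

Both models are fitted to the same $\theta$. This is what can make $v(E)$ small, since the disagreement sets of arbitrary members of $\cW$ and $\cW'$ are about as complex as the models themselves. We next specify which pairs have to be compared. The index $k$ ranges over the VC dimensions of the models.

\begin{definition}
A set $E\subset\LL\times\LL$ is \emph{$k$-separating} if, for every $P$ with $\ds\le k$ and every suboptimal $\cM$ with $\vc(\cM)\le k$, there is $(\cW,\cW')\in E$ such that $\cM\subset\cW$, $\cW$ is suboptimal and $\cW'$ is optimal. The \emph{comparison dimension} at level $k$ is
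\[
v_k=\min\{v(E):E\text{ is $k$-separating}\}.
\]
It is nondecreasing in $k$. We denote by $v(\LL)$ its value at $k=\vc(\LL)$.
\end{definition}

If $\LL$ has a greatest element, the edges of its Hasse diagram are $k$-separating for every $k$. Indeed, a path going up from a suboptimal model to the greatest one must pass from a suboptimal model to an optimal one. In any Learning Space, the set of all pairs of models of dimension at most $k$ is $k$-separating, which gives the following bound.

\begin{proposition}\label{general}
Let $\cH_k$ be the union of the models of dimension at most $k$, and let $\mathfrak m_k$ be the number of maximal elements among them. Then
\[
v_k\le C\min\{\vc(\cH_k),\ k+\log\mathfrak m_k\}.
\]
In particular, $v_{\ds}\le v(\LL)\le C(\vc(\LL)+\log\mathfrak m)$.
\end{proposition}

\subsection{Examples}

A finite partition $\pi$ of $\cX$ defines the model $\cM_\pi$ of all classifiers that are constant on its blocks, whose VC dimension is $|\pi|$. We identify $\pi$ with $\cM_\pi$, so $\pi\le\pi'$ means that $\pi'$ refines $\pi$. The join $\vee$ is the common refinement, and the meet $\wedge$ is the finest common coarsening. For a Learning Space of at least two partitions that has a greatest element, its \emph{largest jump} is
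\[
\Delta=\max\{|\pi'|-|\pi|:\pi'\text{ covers }\pi\text{ in }\LL\}.
\]

\begin{example}[The Partition Lattice and its sublattices]\label{exPart}
If $\LL$ is closed under $\vee$, then
\begin{equation}\label{vPart}
v(\LL)\le2\Delta+2\log_2\vc(\LL).
\end{equation}
If $\LL$ consists of all partitions of $n\ge2$ points, then $v(\LL)=1$. In this case both terms of the minimum in Proposition \ref{general} are at least of order $n$ already for $k=2$.\hfill$\square$
\end{example}

\begin{example}[Trees]\label{exTree}
Suppose that $\LL$ has a greatest element and that any two blocks of its partitions are nested or disjoint. Then $v(\LL)\le2\Delta$. This covers every chain of partitions. It also covers the prunings of a fixed binary decision tree, for which $\Delta=1$.\hfill$\square$
\end{example}

\begin{example}[Intervals]\label{exInt}
Let $\cM_k$ consist of the indicators of unions of at most $k$ intervals of $\mathbb R$. The chain $\cM_1\subset\dots\subset\cM_n$ has $v(\LL)\le2$.\hfill$\square$
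\end{example}

\begin{example}[A shared budget]\label{exBudget}
Divide $\cX$ into regions $\cX_1,\dots,\cX_n$. On each region take any nested classes $\mathcal N_{i,0}\subset\dots\subset\mathcal N_{i,b}$ of VC dimension at most $d_0$, with $b,d_0\ge1$. For $0\le k\le nb$, let $\cM_k$ consist of the classifiers whose restrictions lie in classes $\mathcal N_{i,k_i}$ with $\sum_ik_i\le k$. Then $v(\LL)\le Cbd_0$. For instance, let the regions be subsets of $\mathbb R^p$ with nonempty interior, and let $\mathcal N_{i,j}$ be the linear classifiers that use the first $j$ features. Then $\vc(\cM_k)=n+k$, while $v(\LL)\le Cp^2$.\hfill$\square$
\end{example}

\section{Learning the hypotheses space by comparisons}\label{secSel}

Fix $\delta\in(0,1)$. For each value $j$ taken by the sequence $(v_k)$, fix a set $E_j$ with $v(E_j)=j$ that is $k$-separating for the largest $k$ with $v_k=j$, and hence for all smaller $k$. With the absolute constant $c_0$ of Lemma \ref{deviation} below, put
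\[
r_j=c_0\sqrt{\frac jN}+\sqrt{\frac{2(j+\log(1/\delta))}{N}}.
\]

\begin{definition}
A model $\cM$ is \emph{rejected} if, for some $j$ and some $(\cW,\cW')\in E_j$,
\[
\cM\subset\cW\qquad\text{and}\qquad R(\cW)-R(\cW')>r_j.
\]
The selected model $\hM$ is one of least VC dimension among those not rejected. Ties are broken by a fixed order.
\end{definition}

A model that contains an empirical risk minimizer of $\cH$ is never rejected, so $\hM$ is well defined. The rule uses neither $\es$ nor $\ds$. Note that a model may be rejected because of a comparison between two much larger ones. A rule that minimizes one score per model does not use this kind of evidence.

On the Partition Lattice the rule needs no search. Let $\hat\theta$ be the empirical version of \eqref{theta}. With the pairs used in the proof of Example \ref{exPart}, a partition is rejected exactly when one of its blocks meets both $\{\hat\theta>r_1\}$ and $\{\hat\theta<-r_1\}$.

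\section{Consistency of the selector}\label{secCons}

\subsection{Estimation of differences of errors}

The analysis rests on a uniform deviation bound in which the complexity of the models does not appear.

\begin{lemma}\label{deviation}
There is an absolute constant $c_0$ with the following property. Let $E$ be a finite or countable set of pairs of classes of finite VC dimension, and let
\[
Z(E)=\sup_{(\cW,\cW')\in E}\big|[R(\cW)-R(\cW')]-[L(\cW)-L(\cW')]\big|.
\]
Then, for every $P$, $N$ and $t>0$,
\[
\PP\Big(Z(E)\ge c_0\sqrt{v(E)/N}+t\Big)\le e^{-Nt^2/2}.
\]
\end{lemma}

\subsection{Convergence to the target}

We can now state the main result.

\begin{theorem}\label{main}
For every Learning Space, every distribution $P$ and every $\delta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] For all $N$, $\PP(\vc(\hM)>\ds)\le\delta$. Moreover,
\[
\PP(\hM\notin\cM^\star)\le\delta\qquad\text{whenever}\qquad N\ge C\,\frac{v_{\ds}+\log(1/\delta)}{(\es)^2}.
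\]
\item[(b)] For all $N$,
\[
\PP\big(L(\hM)\ne L(\cM^\star)\big)\le\exp\Big\{-\tfrac12\Big(\es\sqrt N-C\sqrt{v(\LL)+\log(1/\delta)}\Big)_+^2\Big\}.
\]
\item[(c)] If the selector is run with $\delta=(N+1)^{-2}$, then, with probability one, $\hM\in\cM^\star$ for all large $N$.
\end{enumerate}
\end{theorem}

Part (b) is the counterpart of \eqref{old}, and part (c) provides the convergence sought in \cite{MSB}. By Proposition \ref{general}, the sample size in (a) is never larger in order than \eqref{oldN}, although its conclusion is stronger. For the first three Learning Spaces in the table of the Introduction it is $C\log(2/\delta)/(\es)^2$. The size of the problem then matters only through $\es$, which may itself be small.

\begin{remark}
The method also applies when $\vc(\cH)=\infty$. Take the infinite chain $\cM_1\subset\cM_2\subset\cdots$ of Example \ref{exInt}, and run the selector with the single set $E$ of consecutive pairs and threshold $r_2$. Since Lemma \ref{deviation} allows countable $E$, the proof of (a) applies unchanged, with $2$ in place of $v_{\ds}$, to every $P$ for which some $\cM_k$ is optimal.
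\end{remark}

\subsection{Cross-validation and penalized errors}

Theorem \ref{main} does not hold for the usual selectors. Let $\cX=\{1,\dots,d\}$ and consider the chain
\begin{equation}\label{chain}
\pi_k=\big\{\{1\},\dots,\{k-1\},\{k,\dots,d\}\big\},\qquad1\le k\le d.
\end{equation}
By Example \ref{exTree}, its target can be found from $C\log(2/\delta)/(\es)^2$ observations.

\begin{theorem}\label{separation}
On the chain \eqref{chain}, let $d\to\infty$, $\epsilon\to0$ and $N\sim d/(100\epsilon^2)$.
\begin{enumerate}
\item[(a)] Let $\hM_{\mathrm{cv}}$ minimize the validation error of the empirical risk minimizers, averaged over a fixed number of splits. Assume that each training sample has size at least $N/2$, and each validation sample has size at least a fixed fraction of $N$. Then there are distributions with $\es=\epsilon$ under which $\PP(L(\hM_{\mathrm{cv}})\ne L(\cM^\star))\to1$.
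\item[(b)] For any deterministic penalty, possibly depending on $N$, $d$ and $\epsilon$, there are distributions with $\es\ge\epsilon$ under which, with probability tending to one, the target does not minimize $R(\cM)+\mathrm{pen}(\cM)$.
\end{enumerate}
\end{theorem}

\section{Optimality of the comparison dimension}\label{secLow}

Let $N_\LL(\epsilon,\delta)$ be the least $N$ for which some selector returns a member of $\cM^\star$, with probability at least $1-\delta$, under every $P$ with $\es\ge\epsilon$. The selector is arbitrary and may know $\epsilon$. Theorem \ref{main} gives
\begin{equation}\label{upper}
N_\LL(\epsilon,\delta)\le C\,\frac{v(\LL)+\log(1/\delta)}{\epsilon^2}.
\end{equation}
By a sublattice of the Partition Lattice we mean a family of partitions of a finite set that is closed under $\vee$ and $\wedge$. Chains, the prunings of a tree and the Feature Selection Learning Space on $\{0,1\}^p$ are distributive sublattices.

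\begin{theorem}\label{lower}
Let $\delta\le1/8$.
\begin{enumerate}
\item[(a)] Let $\LL$ be any distributive sublattice of the Partition Lattice with at least two elements, and let $\epsilon\le1/(6\Delta)$. Then
\[
c\Big(\frac{\Delta}{\log^3(2\Delta)}+\log\frac1\delta\Big)\le\epsilon^2N_\LL(\epsilon,\delta)\le C\Big(\Delta+\log\vc(\LL)+\log\frac1\delta\Big).
\]
In the setting of Example \ref{exTree}, the term $\log\vc(\LL)$ can be omitted.
\item[(b)] Let $\cX$ be finite and $\LL=\{\cM,\{0,1\}^{\cX}\}$, for any model $\cM\ne\{0,1\}^{\cX}$. Let $v=v(\LL)$ and $\epsilon\le1/(6|\cX|)$. Then
\[
c\Big(\frac{v}{\log^3(2v)}+\log\frac1\delta\Big)\le\epsilon^2N_\LL(\epsilon,\delta)\le C\Big(v+\log\frac1\delta\Big).
\]
\item[(c)] For each $d\ge1$ there is a Learning Space with $v(\LL)\le2d+2$ such that $N_\LL(\epsilon,\delta)\ge cd/\epsilon^2$ for all $\epsilon\le1/2$.
\end{enumerate}
\end{theorem}

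In view of \eqref{vPart}, the bound \eqref{upper} is sharp within a factor $C\log^3(2\vc(\LL))$ for each Learning Space in (a) and (b). Part (c) shows that its linear dependence on $v(\LL)$ cannot be improved in general.

\section{Discussion}

\subsection{Main results}

In \cite{MSB}, the order structure of a Learning Space is used mainly to shorten the search for a model. Our results show that it also lowers the number of observations needed to find the target. Among distributive lattices of partitions, what matters is the size of the steps between neighboring models. A very large lattice with unit steps, such as that of the prunings of a tree, costs no more than a choice between two classifiers at the same gap. The Feature Selection Learning Space, in which each step doubles the VC dimension, allows at most a logarithmic saving over \eqref{oldN} in the worst case.

\subsection{Perspectives}

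We have not shown that the comparison dimension determines the sample complexity of every Learning Space, and Theorem \ref{lower} leaves a logarithmic gap and requires a small $\epsilon$. We also give no general algorithm to compute $v_k$ or the sets $E_j$. The selector can, however, be run with any separating set and any upper bound on its dimension, with that bound taking the place of $v_{\ds}$. Finally, inserting models into a Learning Space shortens its steps but may decrease $\es$. It would be useful to know how to balance these two effects when designing one.

\appendix

\section{Proof of results}

We use three standard facts. The first two can be found in \cite[Chapters~2--4]{DL}.
\begin{enumerate}
\item[(F1)] If $\vc(\cA)\le v$, with $v\ge1$, and $\varsigma_i$ are independent uniform signs, then $\EE\sup_{A\in\cA}|\sum_{i\le N}\varsigma_i\mathbf 1_A(x_i)|\le c_1\sqrt{vN}$ for all $x_1,\dots,x_N$, with $c_1$ absolute. Also, $\cA$ has at most $(en/v)^v$ traces on $n\ge v$ points.
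\item[(F2)] If a function $Z$ of $N$ independent variables changes by at most $a$ when one of them is changed, then $\PP(Z\ge\EE Z+t)\le\exp(-2t^2/(Na^2))$.
\item[(F3)] The two error probabilities of a test between $Q$ and $Q'$ add up to at least $\frac12\exp(-\mathrm{KL}(Q,Q'))$ \cite[Lemma~2.6]{Tsy}.
\end{enumerate}

\subsection{The upper bound}

\begin{lemma}\label{envelope}
Let $S$ be finite, let $(\cW,\cW')\in E$, and define on $\mathbb R^S$
\[
\Gamma(\theta)=\max_{h\in\cW'}\langle\theta,h\rangle-\max_{h\in\cW}\langle\theta,h\rangle.
\]
Then $|\Gamma(\theta')-\Gamma(\theta)|\le2\max_{A\in\cA_S(E)}|\theta'(A)-\theta(A)|$ for all $\theta,\theta'\in\mathbb R^S$.
\end{lemma}

\begin{proof}
Both sides are continuous, and the non-generic vectors form a finite union of hyperplanes. We may therefore assume that $\theta$ is generic. Then $\theta_t=\theta+t(\theta'-\theta)$ is generic for all but finitely many $t\in[0,1]$. Between consecutive exceptional values both maximizers are constant, so
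\[
\Gamma(\theta')-\Gamma(\theta)=\int_0^1\big\langle\theta'-\theta,\ u_{\theta_t}(\cW')-u_{\theta_t}(\cW)\big\rangle\,dt.
\]
Each vector $u_{\theta_t}(\cW')-u_{\theta_t}(\cW)$ is a difference of the indicators of two members of $\cA_S(E)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{deviation}]
Changing one observation changes $Z(E)$ by at most $2/N$. By (F2), it suffices to prove $\EE Z(E)\le c_0\sqrt{v(E)/N}$. By monotone convergence, we may assume that $E$ is finite.

Suppose first that $X$ takes values in a finite set $S$. Let $\theta$ be given by \eqref{theta}, and let $\hat\theta$ be its empirical version. Then $L(\cW)-L(\cW')=\Gamma(\theta)$ and $R(\cW)-R(\cW')=\Gamma(\hat\theta)$. Lemma \ref{envelope} and symmetrization give
\[
\EE Z(E)\le\frac4N\,\EE\max_{A\in\cA_S(E)}\Big|\sum_{i=1}^N\varsigma_i(2Y_i-1)\mathbf 1_A(X_i)\Big|.
\]
Given the sample, the variables $\varsigma_i(2Y_i-1)$ are independent uniform signs. The claim follows from (F1), with $c_0=4c_1$.

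For general $P$, let $Q$ be the empirical distribution of $n$ independent observations. Form a sample $\cD'$ by drawing $N$ of their indices with replacement. The finite case applies to $\cD'$ and $Q$, conditionally on $Q$. Each of the finitely many classes involved has finite VC dimension, so its error under $Q$ converges in mean to its error under $P$ as $n\to\infty$. Hence the variable $Z(E)$, computed from $\cD'$ and the errors under $P$, has mean at most $c_0\sqrt{v(E)/N}+o(1)$. The $N$ indices are distinct with probability tending to one, and given this event $\cD'$ has the law of $\cD_N$. Since $Z(E)\ge0$, the claim follows by letting $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{deviation}, with probability at least $1-\delta\sum_{j\ge1}e^{-j}>1-\delta$ we have $Z(E_j)<r_j$ for all $j$. Assume that this event occurs.

Let $\cM$ be optimal, and let $(\cW,\cW')\in E_j$ with $\cM\subset\cW$. Then $\cW$ is optimal, so $L(\cW)-L(\cW')\le0$ and $R(\cW)-R(\cW')<r_j$. Thus no optimal model is rejected, and $\vc(\hM)\le\ds$.

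Now put $j=v_{\ds}$. The condition on $N$ in (a) ensures that $2r_j\le\es$. Let $\cM$ be suboptimal with $\vc(\cM)\le\ds$. Since $E_j$ is $\ds$-separating, it contains a pair with $\cM\subset\cW$ and $L(\cW)-L(\cW')\ge\es$. For this pair $R(\cW)-R(\cW')>\es-r_j\ge r_j$, so $\cM$ is rejected. Hence $\hM$ is optimal and has dimension at most $\ds$, which proves (a).

For (b), put $j=v(\LL)$ and consider an arbitrary sample. If $\hM$ is suboptimal, then $E_j$ contains a pair with $\hM\subset\cW$ and $L(\cW)-L(\cW')\ge\es$. As $\hM$ is not rejected, $R(\cW)-R(\cW')\le r_j$. Therefore
\[
Z(E_j)\ge\es-r_j\ge c_0\sqrt{j/N}+(\es-2r_j).
\]
By Lemma \ref{deviation}, this has probability at most $\exp\{-N(\es-2r_j)_+^2/2\}$, which proves (b).

For (c), the condition in (a) holds for all large $N$, and $\sum_N(N+1)^{-2}<\infty$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Bounds on the comparison dimension}

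\begin{proof}[Proof of Proposition \ref{general}]
Let $E$ consist of all pairs of models of dimension at most $k$. Every member of $\cA_S(E)$ has the form $\{h'>h\}\cap S$, with $h,h'\in\cH_k$. Suppose that $\cH_k$ is a union of $J$ classes of VC dimension at most $D$, and that $\cA_S(E)$ shatters $n\ge D$ points. By (F1), $2^n\le J^2(en/D)^{2D}$, so $n\le C(D+\log J)$. Apply this with $(J,D)=(1,\vc(\cH_k))$ and with $(J,D)=(\mathfrak m_k,k)$.
\end{proof}

\begin{proof}[Proof of the bounds in Examples \ref{exPart} and \ref{exTree}]
Let $\pi'$ cover $\pi$. At most $\Delta$ blocks of $\pi$ are split in $\pi'$, and they give rise to at most $2\Delta$ new blocks. The maximizer in a partition model labels each block by the sign of its weight. A split block that meets $S$ has a part whose weight has the same sign as its own. Consequently, each set contributed by $(\pi,\pi')$ to $\cA_S(E)$ is the trace of a union of at most $\Delta$ new blocks.

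Call the blocks of the greatest partition atoms, and let $n=\vc(\LL)$ be their number. In Example \ref{exTree}, the atoms can be ordered so that every block is an interval. Take for $E$ the edges of the Hasse diagram. Since unions of $\Delta$ intervals have VC dimension at most $2\Delta$, we obtain $v(\LL)\le2\Delta$.

In Example \ref{exPart}, let $x,y$ be distinct atoms that share a block in some member of $\LL$. Let $\pi_{xy}$ be the join of all such members. The atoms still share a block in $\pi_{xy}$, so we can choose an element $\pi_{xy}'$ that covers it. Let $E$ be the set of the pairs $(\pi_{xy},\pi'_{xy})$.

Give each atom $x$ the weight $\EE[(2Y-1)\mathbf 1\{X\in x\}]$. A partition is suboptimal exactly when one of its blocks contains atoms $x,y$ with weights of strictly opposite signs. In that case it lies below $\pi_{xy}$, which is also suboptimal. So each maximal suboptimal partition is some $\pi_{xy}$, and then $\pi'_{xy}$ is optimal. Thus $E$ is $k$-separating for all $k$. As $|\cA_S(E)|\le n^22^{2\Delta}$, we obtain \eqref{vPart}.

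In the full Partition Lattice, $\pi_{xy}$ merges only $x$ and $y$, and $\pi'_{xy}$ is the partition into points. Every member of $\cA_S(E)$ then has at most one point, so $v(\LL)=1$.
\end{proof}

\begin{proof}[Proof of the bounds in Examples \ref{exInt} and \ref{exBudget}]
Let $E$ consist of the consecutive pairs of the chain. In both examples there is an integer cost $\kappa$, specified below, such that the traces of $\cM_k$ on $S$ are those of cost at most $k$. Let $u=u_\theta(\cM_k)$ and $u'=u_\theta(\cM_{k+1})$, and suppose that $B=\{u\ne u'\}$ is nonempty. Then $\kappa(u')=k+1$.

For a nonempty proper subset $A$ of $B$, let $u_A$ and $u'_A$ be obtained by flipping $u$ and $u'$ on $A$. We claim that it is impossible to have
\begin{equation}\label{exchange}
\kappa(u_A)\le k+1,\qquad\kappa(u'_A)\le k+1,\qquad\kappa(u_A)+\kappa(u'_A)\le2k+1.
\end{equation}
Otherwise, one of the two would be a trace of $\cM_k$ and the other a trace of $\cM_{k+1}$. Neither equals $u$ or $u'$, so $\langle\theta,u_A+u'_A\rangle<\langle\theta,u+u'\rangle$. This contradicts $u_A+u'_A=u+u'$.

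\emph{Intervals.} Order $S$ and append a zero to both ends of each trace. The cost of a trace is half of its number of jumps. Divide $B$ into maximal runs of consecutive points on which $u'$ is constant. Suppose that there are at least two runs, and let $A$ be one of them.

Flipping $A$ affects only the jumps at its two ends, so $\kappa(u_A)\le k+1$. At an end whose outer neighbor is not in $B$, exactly one of the two traces jumps, both before and after the flip. At an end whose outer neighbor is in $B$, both jump before and neither jumps after. So the third inequality in \eqref{exchange} holds, and the second must fail. This means that $u'$ has no jump at either end of $A$.

As this holds for every run, no two runs are adjacent, and flipping all of them in $u'$ gives $\kappa(u)>\kappa(u')$, a contradiction. Hence $B$ is a single run. The members of $\cA_S(E)$ are thus intervals of $S$, and $v(\LL)\le2$.

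\emph{Shared budget.} Let $\kappa_i(u)$ be the least $j$ such that the restriction of $u$ to $S\cap\cX_i$ is a trace of $\mathcal N_{i,j}$, and let $\kappa=\sum_i\kappa_i$. Let $I$ index the regions that meet $B$. Put $z_i=\kappa_i(u')-\kappa_i(u)\in[-b,b]$ and $z=\sum_{i\in I}z_i=k+1-\kappa(u)\ge1$. Flipping the part of $B$ in the regions indexed by $J$ gives the costs $\kappa(u)+\sum_Jz_i$ and $k+1-\sum_Jz_i$. Since \eqref{exchange} is impossible,
\begin{equation}\label{nosum}
\sum_{i\in J}z_i\notin[0,z]\qquad\text{for all }\emptyset\ne J\subsetneq I.
\end{equation}
Suppose that $|I|\ge2b$. By \eqref{nosum}, no $z_i$ with $i\in I$ vanishes, and $z<b$ because some $z_i$ is positive. These $z_i$, together with $-z$, add up to zero. List them by taking a positive term whenever the running sum is at most zero, and a negative term otherwise. All running sums then lie in $(-b,b]$, so two of the sums of the first $0,1,\dots,|I|$ terms coincide. This divides the list into two nonempty parts of sum zero, and the part without $-z$ contradicts \eqref{nosum}.

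So every member of $\cA_S(E)$, and hence every shattered set, meets fewer than $2b$ regions. By the count in the proof of Proposition \ref{general}, a shattered set has at most $Cd_0$ points in each region.
\end{proof}

\subsection{Cross-validation and penalties}

\begin{proof}[Proof of Theorem \ref{separation}]
Put $t=10\epsilon$, so that $t^2N/d\to1$, $N/d\to\infty$ and $N^{-1/2}=o(t)$. Under $P_{\alpha,\beta}$, the pairs $(d-1,1)$ and $(d,0)$ have probability $\alpha$ each. With the remaining probability, $X$ is uniform on $\{1,\dots,d-2\}$ and $\PP(Y=1\mid X)=(1+\beta)/2$. For $\alpha>0$ and $\beta\ge0$, each $\pi_k$ with $k<d$ has excess error exactly $\alpha$, attained by the constant $1$. The target is then $\pi_d$, and $\es=\alpha$.

(a) Take $P_{\epsilon,t}$ and a training sample of size $n\in[N/2,N]$. By the inequalities of Chebyshev and Markov, with probability tending to one all but $o(d)$ points of $\{1,\dots,d-2\}$ are observed $(1+o(1))n/d$ times. Given the inputs, the labels at distinct points are independent. Since $t\sqrt{n/d}\le1+o(1)$, the central limit theorem shows that each of these points has a strict majority of zeros with probability at least $\Phi(-1)-o(1)>0.15$, where $\Phi$ is the standard normal distribution function. Each such point adds $(1+o(1))t/d$ to the error. So, with probability tending to one, the classifier fitted in $\pi_d$ has excess error at least $t/7$.

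The classifier fitted in $\pi_1$ is the constant $1$ with probability tending to one, because $\EE(2Y-1)\sim t$. Its excess error is $t/10$. Validation errors differ from true errors by $O_{\PP}(N^{-1/2})$, and the number of splits is fixed. Hence $\pi_1$ is strictly preferred to $\pi_d$, the only optimal model, with probability tending to one.

(b) Under $P_{0,0}$ the target is $\pi_1$ and $\es=1$. If $S_x$ is the sum of $2Y_i-1$ over the observations at $x$, then
\[
R(\pi_1)-R(\pi_d)=\frac1{2N}\Big(\sum_x|S_x|-\Big|\sum_xS_x\Big|\Big).
\]
By the central limit theorem its mean is $(1+o(1))t/\sqrt{2\pi}$, so by (F2) it exceeds $t/4$ with probability tending to one. Under $P_{\epsilon,1}$, the same difference is at most the frequency of the point $d$, which is below $t/4$ with probability tending to one. Take $P_{0,0}$ if $\mathrm{pen}(\pi_d)-\mathrm{pen}(\pi_1)\le t/4$, and $P_{\epsilon,1}$ otherwise.
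\end{proof}

\subsection{The lower bounds}

The next lemma isolates a configuration that makes the target hard to find.

\begin{lemma}\label{hinge}
Let $\cM'\in\LL$, and let $g$ belong to a model of smaller VC dimension. Let $T,I\subset\cX$ be disjoint, finite and nonempty, with $|I|=q$. Assume that:
\begin{enumerate}
\item[(i)] $\cM'$ realizes every labeling of $T\cup I$ that agrees with $g$ on $T$;
\item[(ii)] in a model that does not contain $\cM'$, every hypothesis that agrees with $g$ on $T$ also agrees with $g$ on $I$.
\end{enumerate}
Then, for $\delta\le1/8$ and $\epsilon\le\min\{1/(2|T|),1/(6q)\}$,
\[
\epsilon^2N_\LL(\epsilon,\delta)\ge c\big(q/\log^3(2q)+\log(1/\delta)\big).
\]
\end{lemma}

\begin{proof}
For $\beta\in[-1,1]^I$ define $P_\beta$ as follows. Each point of $T$ has mass $1/(2|T|)$ and is labeled by $g$. Each $x\in I$ has mass $1/(2q)$, and its label is $g(x)$ with probability $(1+\beta_x)/2$. By (i), $\cM'$ contains a Bayes classifier. A hypothesis that errs on $T$ has excess error at least $\epsilon$. Using (ii), we obtain two cases.
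\begin{itemize}
\item If all $\beta_x\ge0$, then $g$ is a Bayes classifier. Hence $\es\ge\epsilon$ and $\cM'\notin\cM^\star$.
\item If $\sum_x(-\beta_x)_+\ge2q\epsilon$, then every model that does not contain $\cM'$ has excess error at least $\epsilon$. Hence $\es\ge\epsilon$ and $\cM^\star=\{\cM'\}$.
\end{itemize}
A valid selector therefore distinguishes the two cases with error probabilities at most $\delta$.

The distributions with $\beta\equiv2\epsilon$ and $\beta\equiv-2\epsilon$ have Kullback--Leibler divergence $\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le6\epsilon^2$. By (F3), $6N\epsilon^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. It remains to prove $N\epsilon^2\ge cq/\log^3(2q)$ for $q$ larger than an absolute constant.

Let $K=\lceil4\log(4q)\rceil$. The Fej\'er kernel $f(\omega)=\sin^2(K\omega/2)/(K\sin^2(\omega/2))$ is a nonnegative trigonometric polynomial of degree $K-1$, with mean one and $f(0)=K$. Consider the two grids
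\[
\Omega_0=\{(j+\tfrac12)\pi/K:0\le j<2K\},\qquad\Omega_1=\{j\pi/K:0\le j<2K\}.
\]
The average over either grid of a trigonometric polynomial of degree less than $2K$ equals its mean. So the weights $f(\omega)/(2K)$ define a probability on each grid. Let $\nu_0,\nu_1$ be the corresponding laws of
\[
\xi=\sin^2(\omega/2)-\frac1{4K^2}\in[-1,1].
\]
As $\xi$ is a trigonometric polynomial of degree one, these laws have the same moments up to order $K$. Under $\nu_0$ we have $\xi\ge0$, since $\sin(\pi/(4K))\ge1/(2K)$. Under $\nu_1$ we have $\xi=-1/(4K^2)$ with probability $1/2$.

Put $a=32K^2\epsilon$, which is at most one for large $q$. Let $\beta_x=a\xi_x$, with the $\xi_x$ independent and all of law $\nu_0$, or all of law $\nu_1$. Under $\nu_0$ the first case always holds. Under $\nu_1$ the second holds whenever at least $q/4$ of the $\xi_x$ equal $-1/(4K^2)$, an event of probability at least $1-e^{-q/8}$. A valid selector thus returns $\cM'$ with probability at most $1/8$ under the first prior, and at least $1/2$ under the second.

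We now bound the total variation distance between the two resulting laws of the sample. The inputs have the same law under both. Given the inputs, the labels at distinct points are independent. Suppose that $x\in I$ is observed $n_x$ times, and code agreement with $g(x)$ by signs $y_l$. The density of these signs with respect to fair signs is the prior mean of $\prod_l(1+a\xi y_l)$. Expand the product, and use the orthogonality of its terms and the equality of the moments. The squared total variation distance at $x$ is then at most $\sum_{j>K}\binom{n_x}{j}a^{2j}$.

Let $\mu=Na^2/(2q)$. Since $\EE\binom{n_x}j\le(N/(2q))^j/j!$, the mean of this sum is at most
\[
\sum_{j>K}\frac{\mu^j}{j!}\le e^{-K}e^{e\mu}.
\]
If $\mu\le K/(2e)$, summing over $x$ shows that the two laws of the sample are at distance at most $qe^{-K/4}\le1/4$. This contradicts $1/2-1/8>1/4$. Hence $N>qK/(ea^2)=q/(1024eK^3\epsilon^2)$.
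\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The upper bounds follow from \eqref{upper} and Examples \ref{exPart} and \ref{exTree}.

(a) We construct the configuration of Lemma \ref{hinge} with $q=\lceil\Delta/512\rceil$ and $|T|\le3\Delta$. Among the pairs in which $\tau$ covers $\pi_0$ and $|\tau|-|\pi_0|=\Delta$, take one with $|\tau|$ least. Call the blocks of $\tau$ cells. Let $\pi_1,\dots,\pi_s$ be the other elements covered by $\tau$, so that $\pi_j\vee\pi_k=\tau$ for $j\ne k$.

For $0\le k\le s$, let $\rho_k$ be the join of all $\sigma\in\LL$ with $\sigma\wedge\tau\le\pi_k$. By distributivity, $\rho_k\wedge\tau=\pi_k$. If $\sigma\not\ge\tau$, then $\sigma\wedge\tau$ lies below some $\pi_k$. Hence
\begin{equation}\label{split}
\sigma\not\ge\tau\quad\Longrightarrow\quad\sigma\le\rho_k\text{ for some }k.
\end{equation}
Let $G_k$ be the graph on the cells in which two cells are adjacent when a block of $\rho_k$ meets both. Its components correspond to the blocks of $\rho_k\wedge\tau=\pi_k$. For $k\ge1$, put $\sigma_k=\pi_0\wedge\pi_k$.

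\emph{Step 1. Choose, for each $k\ge1$, two distinct blocks of $\pi_0$ that lie in one block of $\sigma_k$. Then these $s$ pairs are the edges of a forest.} Suppose that the $k$-th pair lies on a cycle, possibly of length two. Its two blocks are then merged both in $\sigma_k$ and in $\bigwedge_{j\ne k}\sigma_j$, where $j$ ranges over $\{1,\dots,s\}$. So they are merged in the join of these two partitions. By distributivity, this join is $\bigwedge_{j\ne k}(\pi_0\wedge(\pi_k\vee\pi_j))=\pi_0$, a contradiction.

\emph{Step 2. Each $G_k$ with $k\ge1$ has two vertex-disjoint edges, and $s\le\Delta$.} Since $\pi_0\vee\pi_k$ covers $\pi_0$ and distributive lattices are modular, $\pi_k$ covers $\sigma_k$. By the choice of $\tau$, we have $|\pi_k|-|\sigma_k|<\Delta$, that is,
\[
|\tau|>|\pi_0|+|\pi_k|-|\sigma_k|.
\]
Consider the bipartite graph that joins a block of $\pi_0$ to a block of $\pi_k$ when they intersect. It has $|\pi_0|+|\pi_k|$ vertices, $|\tau|$ edges and $|\sigma_k|$ components, so it has a cycle. Every block on this cycle contains at least two cells.

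The cycle passes through two blocks of $\pi_k$, so $G_k$ has edges in two different components. It also passes through two blocks of $\pi_0$, and these lie in one block of $\sigma_k$. At most $\Delta$ blocks of $\pi_0$ contain two or more cells, so Step 1 gives $s\le\Delta$.

\emph{Step 3. Choice of the cells.} The graph $G_0$ has at least $\Delta$ non-isolated vertices. By two-coloring a spanning forest, we obtain a set $V$ of at least $\Delta/2$ cells, each with a $G_0$-neighbor outside $V$.

For each $k\ge1$, choose one of the two edges from Step 2, independently and uniformly. A cell that lies on $a$ of the $2s$ candidate edges is avoided by all chosen edges with probability $2^{-a}$. The average of $a$ over $V$ is at most $4s/|V|\le8$. By Jensen's inequality, some choice avoids at least $2^{-8}|V|\ge\Delta/512$ cells of $V$. Fix this choice and $q$ such cells, which we call free.

\emph{Step 4. The configuration.} The ends of the $k$-th chosen edge are distinct cells in one block of $\pi_k$. Since $\pi_0\vee\pi_k=\tau$, they lie in distinct blocks of $\pi_0$, and these are merged in $\sigma_k$. By Step 1, there is $g\in\cM_{\pi_0}$ that takes different values at the two ends of every chosen edge.

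For each $k\ge1$, put in $T$ two points of a common block of $\rho_k$, one from each end of the chosen edge. For each free cell, take a point $x$ in it and a point $y$ in a cell outside $V$ such that $x$ and $y$ share a block of $\rho_0$. Put $x$ in $I$ and $y$ in $T$. These two points lie in one block of $\pi_0$, so $g(x)=g(y)$. We have $|T|\le2s+q\le3\Delta$.

Each free cell contains one point of $I$ and no point of $T$, so (i) holds for $\cM'=\cM_\tau$. To check (ii), apply \eqref{split}. If $\sigma\le\rho_k$ with $k\ge1$, no hypothesis of $\cM_\sigma$ agrees with $g$ on $T$. If $\sigma\le\rho_0$, its hypotheses take equal values at each pair $x,y$, so agreement on $T$ implies agreement on $I$. Lemma \ref{hinge} now gives (a).

(b) The single pair $(\cM,\{0,1\}^\cX)$ is separating, and the two maximizers differ for some generic $\theta$. Hence there are $S$ and $\theta$ such that $u=u_\theta(\cM)$ differs from $\mathbf 1\{\theta>0\}$ on a set $B$ with $|B|\ge v$. Flipping $u$ on a nonempty subset of $B$ increases its weight. So $u$ is the only trace of $\cM$ that agrees with $u$ on $S\setminus B$.

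Take $g\in\cM$ with trace $u$, a subset $I\subset B$ of size $\lceil v/2\rceil$, and $T=\cX\setminus I$. The set $T$ is nonempty because $|\cX|\ge2$. Lemma \ref{hinge} applies with $\cM'=\{0,1\}^\cX$.

(c) On $\cX=\{0,1\}^{d+1}$, let $\cM_1$ consist of the parities of subsets of the first $d$ coordinates, and let $\cM_2$ consist of all parities. Their VC dimensions are $d$ and $d+1$. For the pair $(\cM_1,\cM_2)$ we have $|\cA_S(E)|\le2^{2d+2}$, so $v(\LL)\le2d+2$.

Let $X$ be uniform. If $Y$ is an independent fair label, the target is $\cM_1$ and $\es=1$. If $Y=h(X)$ with probability $1/2+\epsilon$, independently of $X$, for some $h\in\cM_2\setminus\cM_1$, the target is $\cM_2$ and $\es=\epsilon$. By the orthogonality of parities, the uniform mixture of the latter $2^d$ laws of the sample has chi-square divergence $2^{-d}((1+4\epsilon^2)^N-1)$ from the former law. If $4\epsilon^2N\le d\log2$, this is at most one. The total variation distance is then at most $1/2<1-2\delta$, so no valid selector exists.
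\end{proof}

\section{Validation need not converge to the target}\label{appB}

Consider the Feature Selection Learning Space on $\{0,1\}^2$. Let $X$ be uniform on the three points $(0,0)$, $(1,0)$ and $(1,1)$. Let $Y=0$ at the first point, $Y=1$ at the second, and let $Y$ be a fair label at the third. The model that uses only the first feature and the model that uses both have error $1/6$. The other two models have error $1/2$. The target is therefore the model that uses only the first feature, and $\es=1/3$.

Split the sample in half, so that all hypotheses of \cite[Theorem~1]{MSB} hold. With probability tending to one, the classifier fitted in the target is $h(x)=x_1$. With probability tending to $1/4$, zeros are in strict majority at $(1,1)$ in both halves. When both events occur and all three points appear in the training half, the full model has a strictly smaller validation error than the target. Hence
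\[
\limsup_{N\to\infty}\PP(\hM_{\mathrm{cv}}=\cM^\star)\le3/4.
\]
The proof in \cite{MSB} infers, from the almost sure convergence of the estimated errors, that they are exactly equal to the true errors with probability tending to one. This is the step that fails. The bound \eqref{old} is not affected.

\end{document}
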